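# Sharp Stability and Minimax Rates for Optimal Transport Maps between Heavy-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) maps are often estimated between unbounded distributions, yet the known minimax rates do not account for the tails. We determine the minimax risk, up to logarithmic factors and in every dimension $d\ge2$, given only an envelope for the tail of the source and an envelope for the Hessian of the Brenier potential. No density, Poincaré inequality or strong convexity is assumed. If the source has tail index $p$ and the Hessian grows like $\|x\|^b$, the squared $L^2$ risk is
$$n^{-\min\{\gamma(1-b/p),\ 1-(2b+2)/p\}},\qquad \gamma=\min\{1/2,\,2/d\}.$$
Thus, when $b>0$, no finite number of moments restores the bounded-support rate $n^{-\gamma}$. A tuning-free assignment estimator attains the minimax rate, by a new localized stability inequality. The lower bound uses a Whitney-type curve to transmit sampling noise from the bulk to the tails. We also show that the sieved semi-dual estimator can be polynomially suboptimal for every sieve radius, and we give a modification with an oracle inequality for general function classes, including tanh networks.

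## 1 Introduction

Optimal transport gives a canonical map from a distribution $\mu$ on $\mathbb R^d$ to another distribution $\nu$: the gradient of a convex function $\varphi_0$, called the Brenier potential [2]. Estimating this map from unpaired samples is a basic step in generative modeling, single-cell biology and multivariate inference. When the target has heavier tails than the source, the Hessian of $\varphi_0$ is unbounded.

The minimax theory began with Hütter and Rigollet [10], who treated compactly supported distributions. Related work covers dual estimators [8] and plug-in estimators [3, 13]. Divol, Niles-Weed and Pooladian [6] allowed sub-exponential sources and polynomially growing Hessians. Balakrishnan and Manole [1] treated bi-Lipschitz maps under moment conditions.

Ding, Li and Xue [5] obtained upper bounds under polynomial tails and introduced the sieved convex conjugate. Li, Ding, Xue and Li [12] then proved stability and oracle inequalities for general distributions. Their explicit rate assumes a sub-Weibull source. They note that polynomial tails lead to much more complicated bounds, and leave the justification of their data-driven sieve radius open. To our knowledge, none of these works gives a lower bound that depends on the tails. This leaves the following question:

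*How accurately can an OT map between general distributions be estimated, and which estimators achieve this accuracy?*

Treating each spherical shell as a separate problem suggests an answer: the bounded-support rate, plus the second moment of the target beyond the range of the sample. We show that this answer is wrong, and we find the correct one. Table 1 compares the settings.

**Table 1:** Settings in which explicit rates are available.

| | Tails of $\mu$ | Growth of $\nabla^2\varphi_0$ | Tail-dependent lower bound |
|---|---|---|---|
| [10] | Compact support | Bounded | No |
| [6] | Sub-exponential | Polynomial | No |
| [1] | Moment conditions | Bounded | No |
| [5] | Polynomial | Polynomial | No |
| [12, Theorem 3.7] | Sub-Weibull | Polynomial | No |
| This paper | General envelope | General envelope | Yes, matching |

Our contributions are as follows.

1. **A localized stability inequality.** Proposition 3.1 bounds the large errors of an optimal assignment using only the sampling discrepancy outside a chosen set.
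2. **The minimax risk for general tails.** Theorem 3.2 gives one formula for all envelopes satisfying a mild regularity condition. A single tuning-free estimator attains it for all of them.
3. **An oracle inequality with optimal dependence on the tails.** Proposition 3.4 shows that no sieve radius makes the semi-dual estimator optimal in general. Theorem 3.6 gives a modification that is optimal, in the worst case, over Donsker-type classes.
4. **The effect of strong convexity.** Theorem 3.8 shows that a matching lower bound on the Hessian reduces the cost of heavy tails but does not remove it.

**Notations and Terminologies.** We write $\|\cdot\|$ for the Euclidean or operator norm, $B(0,r)$ for a closed ball, $\langle x\rangle=1+\|x\|$, and $\mu f=\int f\,d\mu$. The relation $\lesssim$ hides constants depending on $d$ and the fixed parameters of a statement. The relation $\lesssim_{\log n}$ also hides powers of $\log(en)$. Throughout, $n\ge2$.

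## 2 Background on Optimal Transport

Let $\varphi_0$ be convex and differentiable on $\mathbb R^d$, and put $T_0=\nabla\varphi_0$ and $\nu=(T_0)_\#\mu$. When both measures have finite second moments, $T_0$ is the OT map for the quadratic cost.

We observe independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$. We write $Y_a=T_0(X'_a)$ with unobserved $X'_a\sim\mu$. The empirical measures of the $X_a$, $X'_a$ and $Y_a$ are $\mu_n$, $\mu'_n$ and $\nu_n$.

The Bregman divergence of $\varphi_0$ is
$$D(x,x')=\varphi_0(x)-\varphi_0(x')-\langle T_0(x'),x-x'\rangle\ge0 .$$
It differs from $\frac12\|x-T_0(x')\|^2$ by a function of $x$ plus a function of $x'$. The two costs therefore have the same optimal assignments.

For a class $\mathcal F$ and a radius $\tilde R\in(0,\infty]$, the sieved semi-dual estimator of [5, 12] is the gradient of
$$\tilde\varphi_n\in\arg\min_{\varphi\in\mathcal F}\ \mu_n\varphi+\nu_n\varphi^*_{\tilde R},\qquad \varphi^*_{\tilde R}(y)=\sup_{\|x\|\le\tilde R}\ \langle x,y\rangle-\varphi(x).\tag{1}$$

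Our model is specified by a nonincreasing function $R:(0,1]\to(0,\infty)$ and a nondecreasing function $U:[0,\infty)\to(0,\infty)$. The class $\mathcal P(R,U)$ consists of all pairs $(\mu,\varphi_0)$ such that

- $\mu(\|x\|>R(t))\le t$ for every $t\in(0,1]$;
- $\nabla\varphi_0$ is $U(r)$-Lipschitz on $B(0,r)$ for every $r$.

At tail probability $t$, the scales of the Hessian, the map and the potential are
$$H(t)=U(R(t)),\qquad G(t)=\int_0^{R(t)}U(r)\,dr,\qquad V(t)=R(t)^2H(t).$$

**Assumption 2.1 (Regular Envelopes).** *We have $\int_0^1G(t)^2dt<\infty$. Moreover, for some $A\ge1$ and all $t\in(0,1]$,*
$$1+\frac1{A\log^A(e/t)}\le\frac{R(t/2)}{R(t)}\le A,\qquad H(t/2)\le AH(t).$$

The integral condition says exactly that every target in the class has a finite second moment. The other conditions concern the envelopes and impose no regularity on $\mu$ itself.

The main example is
$$R(t)=2t^{-1/p},\qquad U(r)=\beta(1+r)^b,\qquad b\ge0,\quad p>2b+2.$$
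We denote this class by $\mathcal P_{p,b}$. Its Hessian condition is the $(\beta,b)$-smoothness used in [5, 6, 12], and the constant $2$ is a normalization.

## 3 Main Results

Section 3.1 presents the stability inequality, and Section 3.2 determines the minimax risk. Section 3.3 treats general function classes, and Section 3.4 treats strongly convex potentials.

### 3.1 A Localized Stability Inequality

**Proposition 3.1 (Localized Stability).** *Let $x_1,\dots,x_n,x'_1,\dots,x'_n\in\mathbb R^d$, and let the permutation $\sigma$ minimize $\sum_a\|x_a-T_0(x'_{\sigma(a)})\|^2$. Let $B\subset\mathbb R^d$ and $v\ge0$ satisfy $D\le v$ on $B\times B$. Then, for every permutation $\tau$,*
$$\sum_a\big(D(x_a,x'_{\sigma(a)})-v\big)_+\le\sum_aD(x_a,x'_{\tau(a)})\,\mathbb I\{(x_a,x'_{\tau(a)})\notin B\times B\}.\tag{2}$$

The proof is in Appendix A.

**Comparison with existing stability results.** Taking $B=\emptyset$ and $v=0$ bounds the total Bregman error, which is the type of quantity controlled in [1, 6, 10, 12, 13]. Converting that total into an $L^2$ error requires multiplying it by the largest curvature under consideration. Inequality (2) shows that the discrepancy inside $B$ contributes at most $v$ to each pair. It therefore cannot be concentrated on a few distant points where the curvature is largest.

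### 3.2 The Minimax Risk

For $x\in\mathbb R^d$, solve the quadratic assignment problem between $(X_1,\dots,X_{n-1},x)$ and $(Y_1,\dots,Y_n)$. Let $\hat T_n(x)$ be the point assigned to $x$, averaged over all optimal assignments if there are several. This is a subgradient of the convex function
$$x\mapsto\max_\sigma\Big\{\langle x,Y_{\sigma(n)}\rangle+\sum_{a<n}\langle X_a,Y_{\sigma(a)}\rangle\Big\}.$$
The estimator has no sieve or tuning parameter. Inserting the query point into the assignment is a device also used in conformal prediction [14].

For $\gamma\in(0,1/2]$, put $m(t)=t(nt)^{-\gamma}$ and define
$$\rho_n(\gamma)=\sup_{1/n\le t\le1}V(t)\,m(t)\,H(m(t))+\int_0^{1/n}G(t)^2\,dt.\tag{3}$$

**Theorem 3.2 (Minimax Risk).** *Let $d\ge2$ and $\gamma=\min\{1/2,2/d\}$. Under Assumption 2.1,*
$$\rho_n(\gamma)\lesssim_{\log n}\inf_{\hat T}\sup_{\mathcal P(R,U)}\mathbb E\|\hat T-T_0\|^2_{L^2(\mu)}\le\sup_{\mathcal P(R,U)}\mathbb E\|\hat T_n-T_0\|^2_{L^2(\mu)}\lesssim_{\log n}\rho_n(\gamma).$$
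*The hidden constants and exponents depend only on $d$ and $A$. The lower bound holds even if $\mu$ is known.*

The upper and lower bounds are proved in Appendices B and C. For $\mathcal P_{p,b}$, the expression under the supremum in (3) is comparable to a monomial in $t$. Evaluating it at the two endpoints gives the following.

**Corollary 3.3 (Polynomial Tails).** *For $d\ge2$, the minimax risk over $\mathcal P_{p,b}$ is, up to logarithmic factors,*
$$n^{-\gamma(1-b/p)}+n^{-1+(2b+2)/p},\qquad\gamma=\min\{1/2,2/d\}.\tag{4}$$

The integral in (3) is the cost of the unobserved tail. The first term reflects an interaction between two regions. In a region of mass $t$, the sample leaves the destination of a mass $m(t)$ undetermined, together with a potential difference of size $V(t)$. This mass can be rerouted through a more distant region, which only needs to carry mass $m(t)$. The curvature there converts the potential difference into a squared map error $V(t)H(m(t))$. Treating the regions separately would give $H(t)$ in place of $H(m(t))$.

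**Proof ideas.** For the upper bound, we apply (2) with a different ball $B$ for each shell. For the lower bound in $d\le4$, a few atoms suffice. For $d>4$, sampling noise creates potential differences of only about $n^{-2/d}$ between neighboring points. We add about $n^{2/d}$ of these differences along a fractal curve, as in Whitney's function that is nonconstant on a connected set of critical points [20]. A parity construction hides the flow of mass along the curve.

### 3.3 An Oracle Inequality for General Function Classes

The criterion (1) can trade noise in the bulk against a large error in the tail. This happens even for a well-specified class with two elements.

**Proposition 3.4 (Suboptimality of the Sieved Estimator).** *For all large $n$, there are $(\mu,\varphi_0)\in\mathcal P_{p,b}$ and a class $\mathcal F=\{\varphi_0,\varphi_1\}$ of convex potentials obeying the envelope $U$ with the following property. For every sieve radius, possibly data-dependent,*
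$$\mathbb E\|\nabla\tilde\varphi_n-T_0\|^2_{L^2(\mu)}\gtrsim n^{-\frac12\left(1-\frac b{p-b-2}\right)}.$$

If $b>0$ and $p>2b+4$, this is polynomially slower than (4) with $\gamma=1/2$. We now modify the criterion to recover that rate.

Let $t_j=2^{-j}$ and $J=\lfloor\log_2n\rfloor$. A subscript $j$ on $R,H,G,V$ or $m$ denotes evaluation at $t_j$, and $B_j=B(0,R_j)$. We set $B_{-1}=\emptyset$, $V_{-1}=0$ and $m_{-1}=m_0$.

**Assumption 3.5 (Function Class).** *Every $\varphi\in\mathcal F\cup\{\varphi_0\}$ satisfies $\varphi(0)=0$ and $\|\nabla\varphi(0)\|\le R_0H_0$, and its gradient is $H_j$-Lipschitz on $B_j$ for $0\le j\le J+1$. For constants $D_{\mathcal F},s>0$ and the same $j$,*
$$\log\mathcal N(hV_j,\mathcal F,L^\infty(B_j))\le D_{\mathcal F}h^{-s},\qquad0<h\le1.$$

The candidates need not be convex. Take $\gamma=\min\{1/2,1/s\}$, and let $\varphi^*$ denote the conjugate with sieve radius $R_{J+1}$. For $-1\le i\le J$, define
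$$\Phi_i(u)=\operatorname{sign}(u)(|u|-3V_i)_+,\qquad C_i(\varphi,\psi)=\mu_n\big[\Phi_i(\varphi-\psi)\mathbb I_{B_J}\big]+\nu_n\Phi_i(\varphi^*-\psi^*).$$
Apart from the truncation, $C_{-1}$ is a difference of the objectives in (1). The other contrasts discard potential differences small enough to have come from $B_i$. Let $\hat\varphi_n\in\mathcal F$ be a measurable choice that minimizes
$$\varphi\mapsto\sup_{\psi\in\mathcal F}\ \max_{-1\le i\le J}H(m_i)\,C_i(\varphi,\psi)\tag{5}$$
to within $\rho_n(\gamma)$.

**Theorem 3.6 (Oracle Inequality).** *Under Assumptions 2.1 and 3.5, for $(\mu,\varphi_0)\in\mathcal P(R,U)$,*
$$\mathbb E\|\nabla\hat\varphi_n\,\mathbb I_{B_J}-T_0\|^2_{L^2(\mu)}\lesssim_{\log n}\rho_n(\gamma)+H(1/n)\inf_{\varphi\in\mathcal F}\|\varphi-\varphi_0\|_{L^\infty(B_{J+1})}.$$
*Conversely, for every $d\ge2$ and $n$, there are a source and a two-element class satisfying these assumptions for which every estimator has risk $\gtrsim_{\log n}\rho_n(1/2)$ at one of the two potentials.*

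**Corollary 3.7 (Tanh Networks).** *Let $(\mu,\varphi_0)\in\mathcal P_{p,b}$, with $\varphi_0(0)=0$ and $\varphi_0\in C^\alpha$ for an integer $\alpha\ge2$. Suppose that $\|\nabla^k\varphi_0(x)\|\le\beta\langle x\rangle^{b+2-k}$ for $1\le k\le\alpha$. Let $\mathcal F$ consist of the tanh networks, of any width, that vanish at $0$ and obey these bounds on $B_{J+1}$ with $2\beta$ in place of $\beta$. Then the estimator of Theorem 3.6, built with the envelope $2U$, attains (4) up to logarithms with $\gamma=\min\{1/2,\alpha/d\}$.*

The three results are proved in Appendix D.

### 3.4 The Role of Strong Convexity

The potentials in our main lower bound are flat along certain segments. The next result shows that heavy tails remain costly under the two-sided Hessian bounds used in [5, 6].

**Theorem 3.8 (Strongly Convex Potentials).** *Restrict $\mathcal P_{p,b}$ to $C^2$ potentials with $\nabla^2\varphi_0(x)\succeq\lambda\langle x\rangle^bI$, where $\lambda>0$. With $\gamma=\min\{1/2,2/d\}$,*
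$$\mathbb E\|\hat T_n-T_0\|^2_{L^2(\mu)}\lesssim_{\log n}n^{-\gamma\left(1-\frac b{p+b+2}\right)}+n^{-1+(2b+2)/p}.\tag{6}$$
*For $d\ge2$ and suitable $\lambda,\beta$ depending only on $b$, the minimax risk is at least a constant times the right side of (6) with $\gamma=1/2$. This holds even for $C^\infty$ potentials. In particular, (6) is sharp for $2\le d\le4$.*

The proof is in Appendix E.

## 4 Examples

We consider product distributions, for which the OT map is a coordinatewise quantile transform. Each rate below bounds the risk of $\hat T_n$ for the named pair, up to logarithms. The matching lower bounds concern the envelope class containing that pair.

**Student $t_p$ to Student $t_q$, with $2<q\le p$.** Here $b=p/q-1$. The exponent is
$$\min\Big\{\gamma\Big(1-\frac1q+\frac1p\Big),\ 1-\frac2q\Big\}.$$
The first entry depends on the mismatch $1/q-1/p$ between the tails.

**Gaussian to Student $t_q$, with $q>2$.** This map is not $(\beta,b)$-smooth for any $b$. Assumption 2.1 holds with
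$$R(t)^2=2\log(1/t)+C_d\log\log(e^e/t),\qquad U(r)=\beta(1+r)^2e^{r^2/(2q)}.$$
The exponent is $\min\{\gamma(1-1/q),1-2/q\}$. For $q=6$ and $d=5$, as in the experiments of [12], it equals $1/3$.

**Student $t_6$ to Gaussian, and Gaussian to uniform.** Both maps are Lipschitz, and the exponent is $\gamma$.

## 5 Conclusion

We have determined the minimax risk of OT map estimation under general tail and Hessian envelopes, up to logarithms. The risk contains an interaction between the bulk and the tails. An assignment estimator attains it without knowing either envelope, whereas the sieved semi-dual criterion can miss it by a power of $n$.

Several questions remain. We do not claim that Corollary 3.7 is sharp for $\alpha>2$, or that (6) is sharp for $d>4$. The criterion (5) uses the envelopes, and we give no efficient algorithm for it. Maps that blow up at the boundary of a uniform source, such as the normal quantile function, fall outside Assumption 2.1.

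## References

[1] S. Balakrishnan and T. Manole. Stability bounds for smooth optimal transport maps and their statistical implications. arXiv:2502.12326, 2025.

[2] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.

[3] N. Deb, P. Ghosal and B. Sen. Rates of estimation of optimal transport maps using plug-in estimators via barycentric projections. *NeurIPS*, 2021.

[4] S. Dereich, M. Scheutzow and R. Schottstedt. Constructive quantization: approximation by empirical measures. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[5] Y. Ding, R. Li and L. Xue. Statistical convergence rates of optimal transport map estimation between general distributions. arXiv:2412.08064, 2024.

[6] V. Divol, J. Niles-Weed and A.-A. Pooladian. Optimal transport map estimation in general function spaces. *Ann. Statist.*, 2025.

[7] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.

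[8] F. Gunsilius. On the convergence rate of potentials of Brenier maps. *Econometric Theory*, 2022.

[9] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.

[10] J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.*, 2021.

[11] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[12] S. Li, Y. Ding, L. Xue and R. Li. Stability and oracle inequalities for optimal transport maps between general distributions. *NeurIPS*, 2025.

[13] T. Manole, S. Balakrishnan, J. Niles-Weed and L. Wasserman. Plugin estimation of smooth optimal transport maps. *Ann. Statist.*, 2024.

[14] E. Ndiaye. Beyond uncertainty sets: leveraging optimal transport to extend conformal predictive distributions to multivariate settings. Preprint, 2025.

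[15] J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.

[16] OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.

[17] A.-A. Pooladian, V. Divol and J. Niles-Weed. Minimax estimation of discontinuous optimal transport maps: the semi-discrete case. *ICML*, 2023.

[18] A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

[19] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[20] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1935.

## A Proof of Proposition 3.1

Form the bipartite multigraph on the indexed points $x_a$ and $x'_a$ whose edges are those of $\sigma$ and $\tau$. Give each edge the cost $D$. The graph is a disjoint union of alternating cycles.

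Delete every $\tau$-edge lying in $B\times B$. Each remaining component is either an intact cycle or a path that begins and ends with $\sigma$-edges. The two endpoints of such a path belong to $B$ and lie on opposite sides of the graph.

Let $c_\sigma$ and $c_\tau$ be the total costs of the two types of edges in one component. Replace its $\sigma$-edges by its $\tau$-edges, adding the edge between the endpoints if it is a path. The result is another assignment. Since $\sigma$ is optimal for the cost $D$,
$$c_\sigma\le c_\tau\ \text{ on a cycle},\qquad c_\sigma\le c_\tau+v\ \text{ on a path}.\tag{7}$$
For nonnegative numbers $c_e$, we have $\sum_e(c_e-v)_+\le(\sum_ec_e-v)_+$. Summing over the components proves (2). ∎

## B Proof of the Upper Bound in Theorem 3.2

### B.1 Preliminary estimates

Put $S_j=B_j\setminus B_{j-1}$, so that $\mu(S_j)\le2t_j$. Let $\Lambda=A\log^A(2en)$. Assumption 2.1 gives
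$$R(t/2)\ge(1+1/\Lambda)R(t)\qquad\text{for }t\ge1/(2n).\tag{8}$$
On $B_j$ we have $\|T_0-T_0(0)\|\le G_j\le R_jH_j$. Since $D(x,x')\le\langle T_0(x)-T_0(x'),x-x'\rangle$, for $x,x'\in B_j$ we have
$$D(x,x')\le\tfrac12H_j\|x-x'\|^2,\qquad D(x,x')\le4R_jG_j\le4V_j.\tag{9}$$

The next lemma is the standard Taylor step in the stability bounds of [6, 12].

**Lemma B.1.** *Let $k\le J$ and $x\in B_k$. Suppose that $\nabla\varphi$ is $H_{k+1}$-Lipschitz on $B_{k+1}$ and that $\|\nabla\varphi(x)-y\|\le4R_kH_k$. Then*
$$\|\nabla\varphi(x)-y\|^2\le8\Lambda H_{k+1}\sup_{z\in B_{k+1}}\{\varphi(x)-\varphi(z)+\langle y,z-x\rangle\}.$$
*In particular, $\|T_0(x)-T_0(x')\|^2\le8\Lambda H_{k+1}D(x,x')$ for $x,x'\in B_k$.*

*Proof.* Take $z=x-(\nabla\varphi(x)-y)/(4\Lambda H_{k+1})$, which belongs to $B_{k+1}$ by (8), and apply Taylor's inequality. For $\varphi=\varphi_0$ and $y=T_0(x')$, the supremum is attained at $z=x'$. ∎

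Write $I_n=\int_0^{1/n}G^2$. For $j>J$, (8) gives $G_j\ge H_J(R_j-R_J)\ge H_JR_j/(2\Lambda)$. Together with the monotonicity of $G$, this yields
$$\sum_{j>J}t_jG_j^2\le2I_n,\qquad H_J\sum_{j>J}t_jR_jG_j\le4\Lambda I_n.\tag{10}$$

For $0\le k\le J$, let $i=i(k)$ be the largest index in $\{0,\dots,J\}$ with $m_i\ge t_k$, and let $i=-1$ if there is none. Since $m_j\le2m_{j+1}$ and $m_J\le t_J$, we have $m_i\le2t_k$. Consequently,
$$t_kV_i\le m_iV_i,\qquad H_k\le AH(m_j)\quad\text{for }i\le j\le J.\tag{11}$$

### B.2 A comparison assignment

We use the shell decomposition of [4, 7]. Theorem 1 of [7] implies the following. If $\xi$ is a probability measure on $B(0,r)$ and $\xi_N$ is its empirical measure, then
$$\mathbb EW_2^2(\xi_N,\xi)\le C_dr^2N^{-\gamma}\log(1+N).\tag{12}$$

Fix $-1\le i\le J$ and consider the blocks $B_i,S_{i+1},\dots,S_J$. If a block contains $N$ of the $X_a$ and $N'$ of the $X'_a$, match the first $\min(N,N')$ of each optimally for squared distance. Match all remaining points arbitrarily. Call this assignment $\tau_i$.

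Conditionally on the counts, the points matched within a block are two independent samples from the same law. By (9), (12) and Jensen's inequality, their expected total cost in $S_j$ is $\lesssim_{\log n}V_j(nt_j)^{1-\gamma}=nV_jm_j$.

The expected number of points left over in $S_j$ is at most $2\sqrt{nt_j}\le2nm_j$. The same bound with $j=i$ holds for $B_i$ when $i\ge0$, because $\mu(B_i^c)\le t_i$. Charge each leftover pair to its point of larger norm, using (9).

It follows that the expected total cost of the $\tau_i$-edges outside $B_i\times B_i$ is $\lesssim_{\log n}n\Sigma_i$, where
$$\Sigma_i=\sum_{j=i}^JV_jm_j+\sum_{j>J}t_jR_jG_j.$$

### B.3 Completion of the proof

Choose $\sigma$ uniformly among the optimal assignments between $(X_a)_{a\le n}$ and $(Y_a)_{a\le n}$. The function $\hat T_n$ does not depend on $X_n$. Jensen's inequality and exchangeability therefore give
$$\mathbb E\|\hat T_n-T_0\|^2_{L^2(\mu)}\le\mathbb E\|Y_{\sigma(n)}-T_0(X_n)\|^2=\frac1n\,\mathbb E\sum_a\|T_0(X'_{\sigma(a)})-T_0(X_a)\|^2 .$$

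The *level* of a pair is the smallest $k$ for which both points lie in $B_k$. The expected number of $\sigma$-pairs of level $k$ is at most $4nt_k$. By (10), the levels above $J$ contribute at most $16\sum_{k>J}t_kG_k^2\le32I_n$ to the risk.

For $k\le J$, let $nE_k$ be the expected total $D$-cost of the $\sigma$-pairs of level $k$. Proposition 3.1 with $B=B_i$, $v=4V_i$ and $\tau=\tau_i$ gives
$$E_k\lesssim_{\log n}t_kV_i+\Sigma_i\qquad(-1\le i\le J).\tag{13}$$
Taking $i=i(k)$ and using (10) and (11), we obtain $H_kE_k\lesssim_{\log n}\rho_n(\gamma)$. By Lemma B.1, level $k$ contributes at most $8A\Lambda H_kE_k$ to the risk. Summing over $0\le k\le J$ completes the proof. ∎

## C Proof of the Lower Bound in Theorem 3.2

We use Le Cam's argument with two priors, indexed by $\theta=\pm1$. Suppose that every source in the two priors satisfies $\mu\ge\bar\mu$ for a fixed measure $\bar\mu$. Suppose also that, under prior $\theta$, the map equals a fixed function $T_\theta$ on the support of $\bar\mu$. Then the minimax risk is at least
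$$\tfrac14\|T_+-T_-\|^2_{L^2(\bar\mu)}(1-\mathrm{TV}),\tag{14}$$
where TV is the total variation distance between the two laws of the data. This follows by integrating $\|\hat T-T_+\|^2+\|\hat T-T_-\|^2\ge\frac12\|T_+-T_-\|^2$ against the minimum of the two laws.

### C.1 The unobserved tail

Let $\mu$ be the law of $R(\xi)\mathbb I\{\xi\le1/n\}e_1$, where $\xi$ is uniform on $(0,1]$. Take
$$\varphi_-=0,\qquad\varphi_+(x)=\int_0^{(x_1)_+}\!\int_0^uU(r)\,dr\,du.$$
Both pairs belong to $\mathcal P(R,U)$. Under $\varphi_+$, all the $Y_a$ vanish with probability $(1-1/n)^n\ge1/4$. Thus (14) gives the lower bound $I_n/16$.

### C.2 Transmitting a potential difference to the tail

We first record a form of smooth convex interpolation [18].

**Lemma C.1.** *Let $\ell_k$ be finitely many affine functions with slopes $y_k$, and let $L>0$. There is a convex function $\phi$ with an $L$-Lipschitz gradient taking values in $\operatorname{conv}\{y_k\}$, such that*
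$$0\le\phi-\max_k\ell_k\le\operatorname{diam}\{y_k\}^2/(2L).$$
*If $\ell_k(x)-\ell_{k'}(x)\ge\|y_k-y_{k'}\|^2/(2L)$ for every $k'$, then $\phi(x)=\ell_k(x)$ and $\nabla\phi(x)=y_k$.*

*Proof.* For a probability vector $\pi$, write $\bar y=\sum_k\pi_ky_k$. Set
$$\phi(x)=\max_\pi\Big\{\sum_k\pi_k\ell_k(x)+\frac1{2L}\Big(\sum_k\pi_k\|y_k\|^2-\|\bar y\|^2\Big)\Big\}.$$
Maximizing first at fixed $\bar y$ shows that $\phi$ is the conjugate of a $1/L$-strongly convex function on $\operatorname{conv}\{y_k\}$. This gives the assertions about its gradient. The variance in parentheses is nonnegative and at most $\sum_{k'}\pi_{k'}\|y_{k'}-y_k\|^2$ for each $k$, which gives the rest. ∎

Write $x=(x_1,x_2,z)$ and $Q=[-1,0]\times[0,1]^{d-1}$. Fix $\eta\in(0,1/20]$ and nonempty finite sets $\mathcal X,\mathcal Y\subset Q$ and $Z\subset[0,1]^{d-2}$. Assume that $\mathcal Y$ contains
$$y^0_z=(0,0,z)\quad\text{and}\quad y^1_z=(0,1,z)\qquad(z\in Z).$$
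Given weights $w:\mathcal Y\to[-1,1]$, put $\ell_y(x)=\langle x,y\rangle-\|y\|^2/2+w(y)$. Then
$$\ell_y(x)-\ell_{y'}(x)=\tfrac12\big(\|x-y'\|^2-\|x-y\|^2\big)+w(y)-w(y').\tag{15}$$
A *state of sign* $\theta$ consists of weights $w$ and a map $x\mapsto y(x)$ from $\mathcal X$ to $\mathcal Y$ such that:

- **(S1)** $w(y^0_z)=-w(y^1_z)=\theta\eta$ for all $z\in Z$;
- **(S2)** $|w(y)-w(y')|\le\|y-y'\|^2/10$ for all $y,y'\in\mathcal Y$;
- **(S3)** $\ell_{y(x)}(x)-\ell_{y'}(x)\ge\eta\|y(x)-y'\|^2$ for all $x\in\mathcal X$ and $y'\in\mathcal Y$.

The next lemma adds distant source points, called *probes*, whose images depend strongly on the sign. For each $z$ it uses three target points. A three-atom family also underlies the instability example of [16].

**Lemma C.2.** *Let $1/n\le m\le t\le1$. Put $\Gamma=\sqrt{H(m)/H(t)}$ and $y^*_z=(\Gamma,1/2,z)$. There exist a similarity $\iota$ with $\iota(Q)\subset B(0,R(t/2))$, probes $x^0_z,x^1_z\in B(0,R(m/4))$, and a number $\kappa\gtrsim_{\log n}\eta R(t)H(t)$ with the following property.*

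*Every state has a convex potential $\varphi$ obeying the envelope $U$. On $B(0,R(t))$, it equals an affine function that does not depend on the state. Moreover, $\nabla\varphi(\iota(x))=\kappa y(x)$ for $x\in\mathcal X$, and*
$$\big(\nabla\varphi(x^0_z),\nabla\varphi(x^1_z)\big)=\begin{cases}\kappa(y^0_z,y^*_z),&\theta=1,\\ \kappa(y^*_z,y^1_z),&\theta=-1.\end{cases}\tag{16}$$

*Proof.* Set
$$\varrho=(4+\sqrt d)\Lambda,\qquad a=R(t)/\varrho,\qquad\iota(x)=(R(t)+3a)e_1+ax.$$
Define $P$ by $R(t)+3a+a(P-1)=R(m/2)$, and take $x^i_z=\iota(y^i_z+Pe_1)$. By (8), we have $P\ge2$ and the two stated inclusions hold. Until the last step we work in the coordinates before applying $\iota$.

*Step 1: the inner potential.* Put
$$\Gamma_0=d(2\varrho+6),\qquad L=(\Gamma_0+\sqrt d)^2/\eta,\qquad\ell_\circ(x)=-\Gamma_0(x_1+2).$$
Let $\phi_1$ be given by Lemma C.1 for the functions $\ell_\circ$ and $\ell_y$, $y\in\mathcal Y$.

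On $\iota^{-1}B(0,R(t))$ we have $x_1\le-3$ and $\|x\|\le2\varrho+3$. There $\ell_\circ\ge\ell_y+1$ for every $y$, so $\phi_1=\ell_\circ$.

On $\mathcal X$ and at the points $y^i_z+Pe_1$, we have $\ell_\circ\le-\Gamma_0\le\max_y\ell_y-1$. Condition (S3) therefore gives $\nabla\phi_1(x)=y(x)$ on $\mathcal X$.

Now let $y=y^i_z$ and $x=y+Pe_1$. Every $y'\in\mathcal Y$ has a nonpositive first coordinate, so (15) and (S2) give $\ell_y(x)-\ell_{y'}(x)\ge\frac25\|y-y'\|^2$. Hence $\phi_1(x)=\ell_y(x)$ and $\nabla\phi_1(x)=y$.

*Step 2: the outer potential.* Apply Lemma C.1 with the same $L$ to the functions
$$\Gamma(x_1-P)+\tfrac14+\tfrac12\big(\ell_{y^0_z}+\ell_{y^1_z}\big)(x),\qquad z\in Z,$$
whose slopes are the $y^*_z$. Call the result $\phi_2$. Everywhere,
$$\phi_2-\phi_1\le\Gamma(x_1-P)+\tfrac12.\tag{17}$$
At $y^i_z+Pe_1$, the function indexed by $z$ exceeds the one indexed by $z'$ by $\|z-z'\|^2/2$. Thus $\nabla\phi_2=y^*_z$ there. By (S1), the value of $\phi_2-\phi_1$ is $-\theta\eta$ for $i=0$ and $\theta\eta$ for $i=1$.

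*Step 3: joining the potentials.* Let $\chi(u)=u_+$ for $|u|\ge\eta/2$, and $\chi(u)=(u+\eta/2)^2/(2\eta)$ otherwise. Put
$$\phi=\phi_1+\chi(\phi_2-\phi_1).$$
This function is convex, because $(u,u')\mapsto u+\chi(u'-u)$ is convex and nondecreasing in each argument. By (17), it equals $\phi_1$ on $\{x_1\le P-1\}$. Its gradient has global Lipschitz constant at most
$$L+(\Gamma+\Gamma_0+\sqrt d)^2/\eta\le5L\Gamma^2.$$

Finally, take $\kappa=aH(t)/(5L)$ and $\varphi=a\kappa\,\phi\circ\iota^{-1}$. The Lipschitz constant of $\nabla\varphi$ is zero on $B(0,R(t))$, at most $H(t)$ on $B(0,R(m/2))$, and at most $H(m)$ everywhere. Hence $\varphi$ obeys the envelope $U$. Steps 1 and 2 give the stated gradients. ∎

We apply the lemma as follows. Put total mass at most $t/4$ on $\iota(\mathcal X)$, total mass $m'\le m/4$ on the probes, and the remaining mass at the origin. This source obeys the envelope $R$. By (14) and (16), any two priors on states of opposite signs with $\mathrm{TV}\le1/2$ give the lower bound
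$$m'\kappa^2\Gamma^2/8\ \gtrsim_{\log n}\ \eta^2m'V(t)H(m).\tag{18}$$
It remains to construct such priors for each $t\in[1/n,1]$ and $m=m(t)$, with $m/m'$ and $1/\eta$ at most polylogarithmic. We omit the common factor $\kappa$ when describing targets.

### C.3 The case $\gamma=1/2$

Here $m=\sqrt{t/n}$, and we perturb the masses of two atoms, as in [17]. Take $Z=\{0\}$, $\mathcal X=\mathcal Y=\{y^0_0,y^1_0\}$, $y(x)=x$ and $\eta=1/20$. The weights in (S1) define one state of each sign.

Give mass $t/8$ to each point of $\iota(\mathcal X)$ and mass $m/8$ to each probe. The two targets differ only by exchanging the masses $t/8$ and $(t+m)/8$. Their $\chi^2$ divergence is at most $m^2/(4t)=1/(4n)$. Pinsker's inequality gives $\mathrm{TV}\le1/2$ for the samples.

Together with Section C.1, this proves the lower bound $\rho_n(1/2)$, up to logarithms, in every dimension $d\ge2$.

### C.4 A discrete Whitney curve

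**Lemma C.3.** *Let $M\ge2$ be even and $h=1/M$. There is a self-avoiding nearest-neighbor path $a_0,\dots,a_N$ in $h\mathbb Z^2\cap([-1,0]\times[0,1])$ from $(0,0)$ to $(0,1)$, with $N$ even. There is also a function $F$ from its vertices to $[-1,1]$ such that $F(a_0)=1$, $F(a_N)=-1$, and*
$$|F(a_k)-F(a_l)|\le C_0\log^2(eM)\,\|a_k-a_l\|^2\qquad\text{for all }k,l,$$
*where $C_0\ge1$ is universal.*

*Proof.* We use Cesàro's variant of the Koch curve. Let $\epsilon=1/(10\log(eM))$. Take the isosceles triangle with base $\{0\}\times[0,1]$, base angles $\pi/4-\epsilon$, and apex in $\{x_1<0\}$.

This triangle contains two similar triangles whose bases are its two legs. Their similarity ratio is $r=1/(2\cos(\pi/4-\epsilon))$. They meet only at the apex, where they are separated by an angle $4\epsilon$. Iteration gives a continuous curve $\Psi:[0,1]\to\mathbb R^2$ joining the endpoints of the base. Its restriction to each dyadic interval of length $2^{-k}$ is a copy of $\Psi$ scaled by $r^k$. Write $r=2^{-s}$. Since $r^{-2}=2(1+\sin2\epsilon)$, we have $1\le2s\le1+3\epsilon$.

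The second half of $\Psi$ lies in $\{x_2\ge1/2\}$. Self-similarity therefore gives $\|\Psi(u)-\Psi(0)\|\ge u^s/2$, and the same holds at the other endpoint. In particular, $\|\Psi(u)-\Psi(1/2)\|\ge|u-1/2|^s/2$. For $u\le1/2\le u'$, the angular separation then gives
$$\|\Psi(u)-\Psi(u')\|\ge\tfrac12\sin(4\epsilon)\Big(\frac{|u-u'|}2\Big)^s\ge\frac\epsilon2|u-u'|^s.\tag{19}$$
Rescaling the smallest dyadic interval containing $u$ and $u'$ extends (19) to all pairs.

The corners of the lattice squares in $[-1,0]\times[0,1]$ that meet the curve form a connected graph. Choose a shortest path in it from $(0,0)$ to $(0,1)$. Its length is even because $M$ is even. Choose $u_k$ with $\|\Psi(u_k)-a_k\|\le2h$, taking $u_0=0$ and $u_N=1$, and set $F(a_k)=1-2u_k$.

For $k\ne l$, (19) gives $|u_k-u_l|^{2s}\le100\epsilon^{-2}\|a_k-a_l\|^2$. If $|u_k-u_l|\le h^2$, the desired estimate is immediate. Otherwise,
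$$|u_k-u_l|^{2s}\ge h^{6\epsilon}|u_k-u_l|\ge\tfrac12|u_k-u_l|,$$
and the estimate follows as well. ∎

### C.5 The case $\gamma=2/d$

Let $d>4$ and $m=t(nt)^{-2/d}$. We use priors with matching moments. This is a standard method [11], and mixture lower bounds for transport costs appear in [15]. Set
$$M=2\lceil(nt)^{1/d}\rceil,\qquad K=2\lceil\log_2(2n)\rceil,\qquad\omega=\frac{4^{-d-2}}{nK},$$
$$h=\frac1M,\qquad\delta=\frac1{20(K+1)},\qquad\eta=\frac\delta{4C_0\log^2(eM)}.$$

**The source.** Take the path of Lemma C.3 and $Z=\{h,2h,\dots,1\}^{d-2}$. Let $\mathcal Y$ consist of the points $y_{k,z}=(a_k,z)$. A *cell* is a pair $c=(k,z)$ with $k$ odd. Each cell contributes the following $K$ points to $\mathcal X$, indexed by $1\le i\le K$:
$$x_{c,i}=y_{k,z}+\big(\tfrac12+i\delta\big)\big(y_{k+(-1)^i,z}-y_{k,z}\big).$$
Odd-numbered points lie on the edge leading to the previous vertex. Even-numbered points lie on the edge leading to the next vertex.

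Give mass $\omega$ to each $\iota(x_{c,i})$ and mass $\omega/2$ to each probe. There are at most $2M^d\le2\cdot4^dnt$ cells, so their total mass is at most $t/4$. The probes have total mass $m'=M^{d-2}\omega$, and $m/K\lesssim m'\le m/4$.

**The states.** Independently for each cell, draw $N_c$ from the binomial distribution $\mathrm{Bin}(K,1/2)$. Condition it to be odd if $\theta=1$ and even if $\theta=-1$. Define
$$w(y_{k,z})=\theta\eta F(a_k)+\begin{cases}h^2\delta\,(N_{(k,z)}+\frac12),&k\text{ odd},\\0,&k\text{ even}.\end{cases}$$
Assign $x_{c,i}$ to $y_{k,z}$ if $i\le N_c$, and to the other endpoint of its edge if $i>N_c$.

Condition (S1) is immediate. Distinct points of $\mathcal Y$ are at least $h$ apart, so Lemma C.3 gives (S2) with the constant $\delta/4+1/20\le1/10$.

To check (S3), first compare the two endpoints of the edge containing $x_{c,i}$. By (15), the affine function of the odd endpoint minus that of the even endpoint equals
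$$h^2\delta\big(N_c+\tfrac12-i\big)$$
up to an error of at most $h^2\delta/4$. The assigned endpoint therefore wins by at least $h^2\delta/4\ge\eta h^2$.

Next, write $x=x_{c,i}=(1-u)y+uy''$, where $y$ is the assigned endpoint. Then $u\le0.55$. For any third point $y'\in\mathcal Y$,
$$\|x-y'\|^2-\|x-y\|^2=(1-u)\|y-y'\|^2+u\big(\|y''-y'\|^2-h^2\big)\ge0.45\|y-y'\|^2.$$
With (15) and (S2), this gives a margin of at least $\|y-y'\|^2/8$. Hence (S3) holds.

**The targets.** The cell $c=(k,z)$ sends the following masses to $y_{k-1,z}$, $y_{k,z}$ and $y_{k+1,z}$, respectively:
$$\omega\big(K/2-\lceil N_c/2\rceil\big),\qquad\omega N_c,\qquad\omega\big(K/2-\lfloor N_c/2\rfloor\big).$$
Let $\nu_{c,N}$ be the measure with masses $\omega(K-N)/2$, $\omega N$ and $\omega(K-N)/2$ at these three points. It has total mass $K\omega$ and depends affinely on $N$.

For $\theta=-1$, the image of the cell is exactly $\nu_{c,N_c}$. For $\theta=1$, it differs from $\nu_{c,N_c}$ by moving mass $\omega/2$ from $y_{k-1,z}$ to $y_{k+1,z}$. These moves telescope along the path to a single move from $y^0_z$ to $y^1_z$. By (16), changing the sign from $-1$ to $1$ causes the probes to make the opposite move. Under both priors, therefore,
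$$\nu=\nu_\circ+\sum_c\nu_{c,N_c}\tag{20}$$
for the same deterministic measure $\nu_\circ$.

**Indistinguishability.** Generate each $Y_a$ by first choosing a summand of (20) according to its total mass. The law of these labels depends on neither $\theta$ nor the $N_c$. Given the labels, the probability of any particular values for the $l$ observations labelled $c$ is a polynomial in $N_c$ of degree at most $l$.

For every polynomial $f$ of degree less than $K$,
$$\sum_{j=0}^K(-1)^j\binom Kjf(j)=0.$$
Such a polynomial thus has the same expectation under both parity conditions. The conditional laws of the data consequently coincide unless some cell receives at least $K$ labels. The source is the same under both priors, so
$$\mathrm{TV}\le2\cdot4^dn\,(nK\omega)^K\le\tfrac12.$$
Now (18) gives the lower bound $mV(t)H(m)$ up to logarithms. Taking the supremum over $t$ and combining with Section C.1 completes the proof of Theorem 3.2. ∎

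## D Proofs for Section 3.3

### D.1 Proof of Proposition 3.4

By scaling, take $\beta=1$. Let $g(u)=\int_0^u\min(v_+,1)\,dv$. For $r\ge4$, set
$$\varphi_0(x)=g(x_1),\qquad\varphi_1(x)=g(x_1-1)+\tfrac12(r/2)^b(x_1-r/2)_+^2.$$
Let $\mu$ have masses $1/2$, $1/2-r^{-p}$ and $r^{-p}$ at $0$, $2e_1$ and $re_1$. Both envelopes are respected, and $\nu$ is uniform on $\{0,e_1\}$.

For every sieve radius, both conjugates vanish at $0$. Since $\varphi_1\ge\varphi_0-1$, we also have $\varphi_1^*(e_1)\le\varphi_0^*(e_1)+1$. The objective at $\varphi_1$ minus the objective at $\varphi_0$ is therefore at most
$$\nu_n(\{e_1\})-\mu_n(x_1\ge2)+r^{b+2}\mu_n(\{re_1\}).$$

By the central limit theorem, the difference of the first two terms is at most $-n^{-1/2}$ with probability at least some $c_0>0$, for large $n$. Choose $r$ so that $r^{b+2-p}=c_0n^{-1/2}/4$. By Markov's inequality, the last term exceeds $n^{-1/2}/2$ with probability at most $c_0/2$.

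Thus $\varphi_1$ is selected with probability at least $c_0/2$. Its loss is $r^{-p}(r/2)^{2b+2}$, which has the claimed order. ∎

### D.2 Proof of Theorem 3.6

Write $f_\varphi=\varphi-\varphi_0$. On $B_j$, for $j\le J+1$, Assumption 3.5 gives $|f_\varphi|\le3V_j$ and $\|\nabla f_\varphi\|\le4R_jH_j$. For $x\in S_k$ with $k\le J$, define
$$\Delta_\varphi(x)=\sup_{z\in B_{k+1}}\{\varphi(x)-\varphi(z)+\langle T_0(x),z-x\rangle\}.$$
Then $0\le\Delta_\varphi\lesssim V_k$ on $S_k$. Set $\Delta_\varphi=0$ outside $B_J$.

**An empirical process bound.** For a class bounded by one, with supremum-norm covering numbers $\mathcal N(h)$, Dudley's inequality [19, Section 2.2] bounds the expected supremum of the absolute Rademacher sum over $N$ points by a constant times
$$\inf_{0<\epsilon\le1}\Big\{N\epsilon+\sqrt N\Big(1+\int_\epsilon^1\sqrt{\log\mathcal N(h)}\,dh\Big)\Big\}.$$
If $\log\mathcal N(h)\lesssim h^{-s}$, this is $\lesssim N^{1-\gamma}\log(1+N)$.

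The functions $\Phi_i(f_\varphi)$ and $\Delta_\varphi$ on $S_k$ are $2$-Lipschitz in $\varphi$ for the norm of $L^\infty(B_{k+1})$. Symmetrize, condition on the number of observations in $S_k$, and use Jensen's inequality. For either choice of $g_\varphi$, we obtain
$$\mathbb E\sup_{\varphi\in\mathcal F}|(\mu_n-\mu)(g_\varphi\mathbb I_{S_k})|\lesssim_{\log n}V_km_k.\tag{21}$$

**A lower bound on the contrasts.** For $x\in B_J$, we have $(\varphi^*-\varphi_0^*)(T_0(x))\ge\Delta_\varphi(x)-f_\varphi(x)$. Also, for $\Delta\ge0$,
$$\Phi_i(\Delta-f)\ge-\Phi_i(f)+(\Delta-6V_i)_+.$$
For $x\notin B_J$, we use $|\varphi^*-\varphi_0^*|\le3V_{J+1}$. Hence, for every $\varphi\in\mathcal F$,
$$C_i(\varphi,\varphi_0)\ge\mu'_n(\Delta_\varphi-6V_i)_+-W_i,\tag{22}$$
where
$$W_i=\sup_{\varphi\in\mathcal F}\big|(\mu_n-\mu'_n)(\Phi_i(f_\varphi)\mathbb I_{B_J})\big|+3V_{J+1}\mu'_n(B_J^c).$$
The function $\Phi_i(f_\varphi)$ vanishes on $B_i$, and $t_J\le2m_J$. Thus (21) gives $\mathbb EW_i\lesssim_{\log n}\sum_{j=i}^JV_jm_j$, and so
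$$H(m_i)\,\mathbb EW_i\lesssim_{\log n}\rho_n(\gamma).$$

**Comparison with an approximant.** Fix $\bar\varphi\in\mathcal F$. Let $e=\|\bar\varphi-\varphi_0\|_{L^\infty(B_{J+1})}$ and $W=\max_iH(m_i)(W_i+2e)$. Then
$$\mathbb EW\lesssim_{\log n}\rho_n(\gamma)+H(1/n)e.$$

Replacing $\varphi_0$ by $\bar\varphi$ changes any contrast by at most $2e$. The contrasts are antisymmetric, so (22) shows that the criterion (5) at $\bar\varphi$ is at most $W$. It follows that $H(m_i)C_i(\hat\varphi_n,\bar\varphi)\le W+\rho_n(\gamma)$ for all $i$. A second application of (22) gives
$$H(m_i)\,\mu'_n(\Delta_{\hat\varphi_n}-6V_i)_+\le2W+\rho_n(\gamma).\tag{23}$$

**Summing over shells.** For $k\le J$ and $i=i(k)$,
$$\mu(\Delta_{\hat\varphi_n}\mathbb I_{S_k})\le\sup_\varphi|(\mu-\mu'_n)(\Delta_\varphi\mathbb I_{S_k})|+6V_i\mu'_n(S_k)+\mu'_n(\Delta_{\hat\varphi_n}-6V_i)_+.$$
Multiply by $H_k$ and take expectations. By (21), (11), (23) and $H_k\le H(m_k)$, the result is $\lesssim_{\log n}\rho_n(\gamma)+H(1/n)e$. Lemma B.1 converts this into the same bound for the squared map error on $S_k$.

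Outside $B_J$, the error is at most $2\sum_{j>J}t_j(R_0H_0+G_j)^2\lesssim\rho_n(\gamma)$. Summing over the shells and minimizing over $\bar\varphi$ proves the oracle inequality.

For the converse, each construction in Sections C.1 and C.3 uses one source and two potentials. Subtract their common affine part at the origin, so that Assumption 3.5 holds. Then choose the construction that gives the larger lower bound. ∎

### D.3 Proof of Corollary 3.7

Tanh networks are dense in $C^\alpha$ on compact balls [9]. Since $\varphi_0$ satisfies the derivative bounds with a factor of two to spare, the approximation term in Theorem 3.6 is zero.

The unit ball of $C^\alpha$ on a fixed ball or annulus has supremum-norm entropy $O(h^{-d/\alpha})$ [19, Theorem 2.7.1]. After rescaling, the restrictions of $\mathcal F$ to an annulus of radius $r\ge1$ lie in a $C^\alpha$ ball of radius $O(r^{b+2})$. Their entropy at accuracy $hV_j$ is therefore $\lesssim(r^{b+2}/(hV_j))^{d/\alpha}$. Summing over the central ball and the dyadic annuli in $B_j$ gives $O(h^{-d/\alpha})$. Assumption 3.5 thus holds with $s=d/\alpha$. ∎

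## E Proof of Theorem 3.8

### E.1 Upper bound

Integrate the Hessian over the quarter of the segment $[x,x']$ nearest its endpoint of larger norm. This gives
$$D(x,x')\gtrsim\max(\|x\|,\|x'\|)^b\|x-x'\|^2.\tag{24}$$
We claim that (13) improves to
$$E_k\lesssim_{\log n}t_kV_i^2/V_k+\Sigma_i.\tag{25}$$
This already follows from (13) if $i=-1$ or $k\le i+1$.

Otherwise, use the components from Appendix A with $B=B_i$, $v=4V_i$ and $\tau=\tau_i$. By (7), cycles satisfy $c_\sigma\le c_\tau$, and paths with $c_\tau\ge v$ satisfy $c_\sigma\le2c_\tau$. These components contribute $\lesssim_{\log n}\Sigma_i$ to $E_k$.

Consider a remaining path that meets $S_k$, and let $l$ be its number of vertices outside $B_{k-2}$. Its endpoints lie in $B_{k-2}$. It therefore crosses the annulus between radii $R_{k-2}$ and $R_{k-1}$ using at most $l$ edges, each with an endpoint outside $B_{k-2}$. By (24) and Cauchy–Schwarz,
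$$V_k/l\lesssim c_\sigma+c_\tau\le3v.$$
Hence $c_\sigma\le2v\lesssim lV_i^2/V_k$. The expected sum of $l$ over all paths is at most $8nt_k$, which proves (25).

Now let $i$ be the largest index in $\{0,\dots,J\}$ with $m_i/V_i\ge t_k/V_k$, and let $i=-1$ if there is none. Then $t_kV_i^2/V_k\le V_im_i$. Also, $m_j/V_j\lesssim t_k/V_k$ for $\max(i,0)\le j\le J$. With $\zeta=b/(p+b+2)$, this gives
$$H_k\asymp(V_k/t_k)^\zeta\lesssim(V_j/m_j)^\zeta.$$
As in Section B.3, the risk is therefore
$$\lesssim_{\log n}\sup_{1/n\le t\le1}V(t)^{1+\zeta}m(t)^{1-\zeta}+I_n.$$
Evaluating at the two endpoints yields (6).

### E.2 Lower bound

Let $\varphi_-(x)=(1+\|x\|^2)^{(b+2)/2}$, whose Hessian is comparable to $\langle x\rangle^bI$. For the second term in (6), put mass $1/n$ at $n^{1/p}e_1$ and the rest at the origin. Apply (14) to $\varphi_-$ and $2\varphi_-$. For the first term, we may assume that $n$ is large.

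**A smooth perturbation.** For large $r$, let $\Psi:[-S-1,S+1]\to\mathbb R^2\times\{0\}$ be a smooth curve of unit speed. It runs along $x_2=1$ from $x_1=-1$ to $x_1=r$, makes a U-turn of fixed shape, and returns along $x_2=-1$ to $x_1=-1$. Then $S\asymp r$, and the curve has a tubular neighborhood of fixed width.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that is positive exactly on $(-S,S)$ and equals one on $[-S+1,S-1]$, with derivatives bounded independently of $r$. For a small constant $c>0$, put
$$v(s)=\frac{c\,\chi(s)}{r(1+\|\Psi(s)\|^2)^{b/2}},\qquad g(s)=\nabla\varphi_-(\Psi(s+v(s)))-\nabla\varphi_-(\Psi(s)).$$
We can write
$$g(s)=v(s)\int_0^1\big(\nabla^2\varphi_-(\Psi)\Psi'\big)(s+uv(s))\,du.$$
The integral and its derivatives are $O(\langle\Psi(s)\rangle^b)$. The function $v$ and its derivatives are $O(cr^{-1}\langle\Psi(s)\rangle^{-b})$. Thus $g$ and each of its derivatives are $O(c/r)$. Strong convexity gives $\|g\|\asymp c/r$ wherever $\chi=1$.

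Let $\mathbf n(s)$ be the unit normal to the curve in its plane. On the tubular neighborhood, define
$$f(\Psi(s)+u\,\mathbf n(s))=\int_0^s\langle g,\Psi'\rangle+u\langle g(s),\mathbf n(s)\rangle.$$
Multiply by a cutoff with uniformly bounded derivatives that equals one near $\Psi([-S,S])$. Extend the result by zero in the plane and constantly in the other coordinates.

Then $\nabla f(\Psi(s))=g(s)$ for $|s|\le S$, and every derivative of $f$ is $O(c)$ uniformly in $r$. Fix $c$ small enough that $\|\nabla^2f\|\le1$ and $|v'|\le1/2$. The potential $\varphi_+=\varphi_-+f$ then satisfies the required two-sided Hessian bounds.

**Two close sources with the same target.** The map $s\mapsto s+v(s)$ is an increasing bijection of $(-S,S)$. Let $(s_k)_{k\in\mathbb Z}$ be the orbit of $s_0=0$, and put $x_k=\Psi(s_k)$. By construction,
$$\nabla\varphi_+(x_k)=\nabla\varphi_-(x_{k+1}).$$

Set $N=\lceil10\sqrt n\rceil$ and $w_k=N^{-1}\cos^2(\pi k/(2N))\,\mathbb I\{|k|\le N\}$. These weights sum to one. Let $\mu_+$ give mass $w_k$ to $x_k$, and let $\mu_-$ give mass $w_k$ to $x_{k+1}$. The two targets coincide. Moreover,
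$$\sum_k(\sqrt{w_k}-\sqrt{w_{k-1}})^2\le5/N^2,$$
so the laws of the data satisfy $\mathrm{TV}\le1/2$.

The indices with $|s_k|\le S-1$ form an interval containing $0$ whose length is of order $r^{b+2}$. The corresponding points lie in $B(0,2r)$, and all other points lie in $B(0,2)$. Choose $r^{p+b+2}=c'N$, with $c'$ a sufficiently small constant. The mass outside $B(0,2)$ is then at most $r^{-p}$, so both sources obey the tail envelope.

At each point indexed by this interval, both sources have mass of order $1/N$, and the two maps differ by a distance of order $1/r$. Apply (14) with $\bar\mu=\min(\mu_+,\mu_-)$. The minimax risk is at least a constant times
$$\frac{r^{b+2}}{Nr^2}=\frac{r^b}N\asymp n^{-\frac12\left(1-\frac b{p+b+2}\right)}.\qquad∎$$
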